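# Testing for Differential Equations in Functional Data without Smoothness of the Equation

Claude

*Autonomous unpublished manuscript*

## Summary

Regressing the $k$th derivative of a random curve on its lower derivatives defines a data-driven differential equation. In ordinary regression, neither the absence of residual variation nor conditional independence can be tested without restricting the regression. We show that both become testable in this setting. The curves must be real-valued with $k+1$ bounded derivatives, and the vector of lower derivatives must have a bounded density at each time. The equation may be any measurable function.

Under these conditions, time-integrated and density-weighted conditional covariances can be estimated at a polynomial rate, even from dense noisy measurements. This yields uniformly valid tests of whether the curves obey any deterministic equation of order $k$, and of whether a bounded covariate with bounded time derivative affects the dynamics. For fully observed curves, the minimax rate for the weighted residual variance is $n^{-1/2}$ when $k=1$. For $k\ge2$ we determine its exponent, which is of order $k^{-3}$, up to a factor of eight. No such tests exist for systems of equations, at a single time, or without the density bound. The proof uses Fourier decoupling for the moment curve.

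*Some key words:* Conditional Independence, Decoupling, Empirical Dynamics, Functional Data Analysis, Test of Determinism

## 1. Introduction

A sample of curves can suggest its own differential equation. Ramsay (1996) and Müller & Yao (2010) developed this idea for linear equations. Verzelen, Tao & Müller (2012) removed linearity by writing $X'(t)=f\{t,X(t)\}+Z(t)$, where $f$ is a conditional mean and $Z$ a residual drift. They estimated $f$ and used the variance of $Z$ to measure how close the dynamics are to being deterministic. Their guarantees require $f$ and the density of $X(t)$ to be twice differentiable in the state.

The question behind this diagnostic is whether the curves obey a differential equation at all. A smoothness assumption on $f$ leaves it open, since large residuals might come from a deterministic equation that varies too quickly for the smoother. The determinism checks of Kaplan & Glass (1992) and Kennel et al. (1992) likewise presume that nearby states evolve similarly. Recent minimax theory concerns the estimation of a vector field from a given class; see Schötz (2024), Schötz & Siebel (2024), Henneuse (2025) and, for velocity fields, arXiv:2612.36014.

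Regression theory suggests that some such assumption is unavoidable. Without one, the residual variance cannot be estimated at any rate (Devroye et al., 2003), and a valid test of conditional independence has no power against any alternative (Shah & Peters, 2020). Positive results therefore assume smooth conditional distributions (Neykov et al., 2021). For functional data, they assume that the relevant regressions can be estimated sufficiently fast (Lundborg et al., 2022).

We prove that these obstructions disappear for the derivatives of a scalar curve. Given bounds on $k+1$ time derivatives and on the density of the state, subjects whose states nearly agree can be compared as if their states agreed exactly. After integration over time, the error is at most a power of the matching tolerance, however irregular the equation. Determinism and conditional independence can therefore be tested. This holds over a class on which $f$ itself has no uniformly consistent estimator.

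The statistics are density-weighted kernel U-statistics of a familiar kind (Powell et al., 1989; Fan & Li, 1996). The new ingredient is the bound on their bias. For $k=1$ it is a quantitative form of the div–curl lemma of Murat (1978) and Tartar (1979), close to the interaction estimates of Golse & Perthame (2013). For $k\ge2$ that argument leaves a remainder that does not vanish at high frequencies. We control it with the decoupling theorem of Bourgain, Demeter & Guth (2016). The use of decoupling to bound maximal averages, and the iteration over scales, follow ideas of Wolff (2000) and Pramanik & Seeger (2007). The same geometry appears in the projection theorem of Gan, Guo & Wang (2024).

The data consist of $n$ independent copies $X_i$ of a process $X$ on $[0,1]$. They are observed either completely or through

$$Y_{ij}=X_i(j/N)+\epsilon_{ij}\qquad(i=1,\ldots,n;\ j=1,\ldots,N),\tag{1}$$

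where the errors are centred, independent, identically distributed and independent of all curves and covariates.

## 2. Data-driven differential equations of higher order

Fix $k\ge1$ and put $S_j=X^{(k-j)}$ for $j=0,\ldots,k$. We call $S=(S_1,\ldots,S_k)$ the state and write $A=S_0$ for the highest derivative. The data-driven equation of order $k$ is

$$A(t)=f\{t,S(t)\}+Z(t),\qquad f(t,z)=E\{A(t)\mid S(t)=z\}.\tag{2}$$

Its integrated unexplained variance is $\zeta=\int_0^1E\{Z^2(t)\}\,dt$. We consider two hypotheses, the second involving a covariate process $W$ with values in $\mathbb R^d$:

$$H_D:\ \zeta=0,\qquad\qquad H_I:\ A(t)\perp W(t)\mid S(t)\ \text{ for almost every }t.$$

Hypothesis $H_D$ holds exactly when some measurable equation $X^{(k)}=f(t,S)$ is satisfied, at almost every time, by almost every curve. Hypothesis $H_I$ says that the covariate carries no information about the dynamics beyond the current state. The covariate may be constant in time, such as a treatment indicator.

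Let $g(t,\cdot)$ be the density of $S(t)$. For a real process $U$ and an integer $m\ge1$, define

$$\theta(U,m)=\int_0^1\!\!\int\operatorname{cov}\{U(t),A^m(t)\mid S(t)=z\}\,g^2(t,z)\,dz\,dt.\tag{3}$$

The main special case is the weighted unexplained variance

$$\theta=\theta(A,1)=\int_0^1E\big[g\{t,S(t)\}Z^2(t)\big]\,dt .$$

If $g\le M$ and $|S_j|\le L$ for all $j$, then

$$\theta/M\le\zeta\le L(2L)^{k/2}\,\theta^{1/2},\tag{4}$$

where the second bound is the Cauchy–Schwarz inequality on $[0,1]\times[-L,L]^k$. Thus $H_D$ is equivalent to $\theta=0$.

## 3. Estimating and testing the components of the dynamics

### 3·1. *Matching states*

The coordinate $S_j$ is a $j$-fold integral of $A$, and we match it with tolerance $r^j$. Write

$$r\circ z=(rz_1,\ldots,r^kz_k),\qquad|z|_r=\max_jr^{-j}|z_j|,\qquad Q=\frac{k(k+1)}2,\qquad\nu=Q-1 .$$

For a kernel $K$ on $\mathbb R^k$, let $K_r(z)=r^{-Q}K(r^{-1}\circ z)$.

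*Step 1.* Compute estimates $\widehat A_i$, $\widehat S_i$ and $\widehat U_i$ from the data of subject $i$, for instance by local polynomial fitting.

*Step 2.* Compare all pairs of subjects through

$$\widehat\theta(U,m)=\frac1{n(n-1)}\sum_{i<i'}\int_0^1(\widehat U_i-\widehat U_{i'})(\widehat A_i^m-\widehat A_{i'}^m)\,K_r(\widehat S_i-\widehat S_{i'})\,dt.\tag{5}$$

Put $\widehat\theta=\widehat\theta(A,1)$. For fully observed curves, the expectation of (5) is

$$\theta_r(U,m)=\frac12\int_0^1E\big\{(U-\tilde U)(A^m-\tilde A^m)K_r(S-\tilde S)\big\}\,dt,$$

where a tilde marks an independent subject.

For the equation itself we use the analogue of the estimator of Verzelen et al. (2012), with $0/0=0$:

$$\widehat f(t,z)=\frac{\sum_iK_r\{\widehat S_i(t)-z\}\widehat A_i(t)}{\sum_iK_r\{\widehat S_i(t)-z\}}.\tag{6}$$

### 3·2. *Tests*

Given a threshold $u_n>0$, reject $H_D$ when $\widehat\theta>u_n$.

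For $H_I$, enumerate all pairs $(\psi_j,m_j)$ consisting of a monomial in $(t,z,w)$ and a positive integer. Put $U^{[j]}(t)=\psi_j\{t,S(t),W(t)\}$, and estimate this process by substitution. Reject $H_I$ when

$$\sum_{j\ge1}w_j\,\big|\widehat\theta(U^{[j]},m_j)\big|>u_n,\tag{7}$$

where the fixed positive weights $w_j$ are specified in the proof of Theorem 3.

## 4. Asymptotic properties

### 4·1. *Assumptions*

**C.1** The kernel $K$ is an even, infinitely differentiable probability density. It is supported in $[-1,1]^k$ and positive on $[-1/2,1/2]^k$.

**C.2** The paths of $X$ are real-valued and $k+1$ times continuously differentiable, with $|X^{(j)}|\le L$ for $j=0,\ldots,k+1$.

**C.3** For every $t$, the state $S(t)$ has a density $g(t,\cdot)\le M$.

**C.4** The paths of $U$ are continuously differentiable, with $|U|\le L$ and $|U'|\le L$.

**C.5** The subjects, together with their Step 1 estimates, are independent and identically distributed. All estimated coordinates lie in $[-L,L]$. For some $h\in[0,1]$ and every $t$, conditionally on the true curves, the errors in $S_j(t)$ $(j=0,\ldots,k)$ and in $U(t)$ have $L^{Q+1}$ norms at most $L'h^{j+1}$ and $L'h$, respectively.

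Let $\mathcal P$ be the class of laws satisfying C.2 and C.3. No continuity in $z$ is required of $f$, of $g$ or of any conditional distribution, and $g$ need not be bounded below. The dependence between $U$ and $X$ is arbitrary, and $U=A$ satisfies C.4.

Complete observation corresponds to $h=0$. In model (1), if the errors have a finite moment of order $Q+1$, the conditions on the $S_j$ hold with $h=N^{-1/(2k+3)}$; see Appendix 1.

Throughout, we take

$$s=1\quad(k=1),\qquad\qquad0<s<\frac1{8k}\quad(k\ge2).$$

Constants $C$ and $c$ are positive and depend only on $k,s,m,L,L',M$ and $K$. The symbol $L_k$ denotes a sufficiently large number depending only on $k$.

### 4·2. *Results*

**Theorem 1.** *Under C.1–C.4, for all $0<r\le1$,*

$$|\theta_r(U,m)-\theta(U,m)|\le Cr^s .$$

Under $H_D$ this gives

$$\int_0^1\!\!\iint\{f(t,z)-f(t,z')\}^2K_r(z-z')\,g(t,z)g(t,z')\,dz\,dz'\,dt\le Cr^s .$$

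A deterministic scalar equation whose solutions satisfy C.2 and C.3 is therefore automatically smooth in a mean square sense. In particular, such equations cannot imitate a random drift.

**Corollary 1.** *The functional $\theta$ is continuous on $\mathcal P$ for weak convergence in $C[0,1]$. The laws satisfying $H_D$ form a closed subset of $\mathcal P$.*

For the next two results, set

$$r=\max\{h,\ n^{-2/(2s+\nu)}\},\qquad\rho_n=n^{-1/2}+n^{-2s/(2s+\nu)}+h^s.\tag{8}$$

**Theorem 2.** (i) *Under C.1–C.5, $E|\widehat\theta(U,m)-\theta(U,m)|\le C\rho_n$.*

(ii) *Let $L\ge L_k$ and $M\ge1$, and let $\mathcal R_n$ be the minimax mean absolute error for estimating $\theta$ over $\mathcal P$ from $n$ complete curves. If $k=1$, then $\mathcal R_n\asymp n^{-1/2}$. If $k\ge2$, then for large $n$,*

$$c\,n^{-2/\{1+(k+1)\nu\}}\le\mathcal R_n\le n^{-1/(1+4k\nu)+o(1)}.\tag{9}$$

The ratio of the two exponents in (9) is less than eight for every $k$. As $k$ grows they behave like $4k^{-3}$ and $k^{-3}/2$. The parametric rate is attainable only for first order equations.

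**Theorem 3.** *Assume C.1–C.3 and C.5.*

(i) *The test of $H_D$ has size at most $C\rho_n/u_n$. Its power is at least $1-C\rho_n/u_n$ at every law in $\mathcal P$ with $\zeta\ge L(2L)^{k/2}(2u_n)^{1/2}$.*

(ii) *Let each coordinate of $W$ satisfy the conditions on $U$ in C.4 and C.5. There are weights $w_j$, depending only on $d$, $s$ and the constants in the assumptions, for which test (7) has size at most $\rho_n/u_n$. If $\rho_n\to0$ and $u_n\to0$, its power tends to one at every fixed law that satisfies the assumptions and violates $H_I$.*

If $h\to0$, the choice $u_n=\rho_n^{1/2}$ makes both sizes tend to zero uniformly, and both tests are consistent.

When the unexplained variance is small, the equation can also be recovered.

**Corollary 2.** *Assume C.1–C.3 and C.5, and use $r=\max\{h,n^{-2/(s+2Q)}\}$ in (6). For a new independent subject,*

$$\int_0^1E\big[\widehat f\{t,S(t)\}-f\{t,S(t)\}\big]^2dt\le C\big\{\zeta^{1/2}+n^{-s/(s+2Q)}+h^{s/2}\big\}.$$

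Under $H_D$ the first term vanishes, so the rate is polynomial uniformly over all measurable equations compatible with C.2 and C.3.

## 5. Systems and the nonlinear concurrent model

Under smoothness assumptions, the estimation theory for (2) carries over to the concurrent model $U(t)=f\{t,X(t)\}+Z(t)$ (Verzelen et al., 2012, § 5). The present results do not carry over, and they also fail under several other changes to the setting.

Call a hypothesis *untestable* in a class of laws if there is a fixed alternative in the class at which, for every $n$, every test based on $n$ complete observations has power at most its size.

**Theorem 4.** *Let $k\ge1$, $L\ge L_k$ and $M\ge1$.*

(i) *For curves in $\mathbb R^2$ whose coordinates satisfy C.2 and whose joint state satisfies C.3, both $H_D$ and $H_I$ are untestable.*

(ii) *Under C.2–C.4, the hypothesis that $U(t)$ is a function of $\{t,S(t)\}$ is untestable.*

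(iii) *For any fixed $t_0$, the hypotheses $Z(t_0)=0$ and $A(t_0)\perp W(t_0)\mid S(t_0)$ are untestable under C.2 and C.3.*

(iv) *Under C.2 alone, $H_D$ and $H_I$ are untestable.*

(v) *For $\alpha\ge0$ with $\alpha\ne1$, the minimax mean absolute error over $\mathcal P$ for $\int_0^1E[g^\alpha\{t,S(t)\}Z^2(t)]\,dt$ is bounded away from zero. So is the minimax risk for $f$ under the loss in Corollary 2.*

The covariates in these counterexamples are binary and constant in time. Part (v) shows that the weight in (3) is forced: no other nonnegative power of the density gives a uniformly estimable unexplained variance.

## 6. Second order dynamics of growth curves

In the Berkeley growth data, Verzelen et al. (2012) found that height explains about half of the variance of growth velocity in mid-childhood. A natural next question is whether height and velocity together determine acceleration. This is $H_D$ with $k=2$.

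The statistic $\widehat\theta$ then compares the accelerations of two children at ages where their velocities agree to within $r$ and their heights to within $r^2$, so that their curves are nearly tangent. The path and moment conditions of that paper, three bounded derivatives and eighth moments of the errors, suffice here. Its smoothness conditions on $f$ and $g$ are replaced by a bound on the joint density of height and velocity.

Our results show that this question can be decided from data, but they do not give a useful calibration at the size of that study. For $k=2$, (9) places the minimax exponent between $1/17$ and $2/7$. We have not determined the exact exponent for $k\ge2$, and we do not claim that the rates in Theorem 3 or Corollary 2, or the dependence on $N$, are optimal.

## Appendix 1

### *Verification of C.5 in model (1)*

Let $h=N^{-1/(2k+3)}$. Fit a polynomial of degree $k$ by least squares on a subinterval of $[0,1]$ of length $h$ that contains $t$. Since $Nh\to\infty$, the rescaled Gram matrix converges to a positive definite limit. For large $N$, the estimate of $X^{(i)}(t)$ therefore has $O(Nh)$ nonzero weights, each $O(N^{-1}h^{-1-i})$, and it is exact for polynomials of degree $k$.

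By C.2, its bias is $O(h^{k+1-i})$. By the Marcinkiewicz–Zygmund inequality, its random part has $L^{Q+1}$ norm $O\{(Nh^{2i+1})^{-1/2}\}=O(h^{k+1-i})$. Truncation to $[-L,L]$ does not increase the error. Take $i=k-j$.

### *The decoupling inequality*

The spectrum of a function is the support of its Fourier transform. We use the following theorem of Bourgain et al. (2016). Guo et al. (2021) give this formulation at $p=\ell(\ell+1)$, and the other exponents follow by the usual interpolation; see Demeter (2020).

**Decoupling theorem.** *Let $\ell\ge1$, $2\le p<\infty$ and $\varepsilon>0$. Suppose that $u_1,\ldots,u_\Lambda\in L^p(\mathbb R^\ell)$, and that the spectrum of $u_i$ lies within distance $\Lambda^{-\ell}$, in the maximum norm, of the arc $\{(x,\ldots,x^\ell):(i-1)/\Lambda\le x\le i/\Lambda\}$. Then*

$$\Big\|\sum_iu_i\Big\|_p\le C_{\ell,p,\varepsilon}\,\Lambda^\varepsilon\max\big\{1,\Lambda^{1/2-\ell(\ell+1)/(2p)}\big\}\Big(\sum_i\|u_i\|_p^2\Big)^{1/2}.$$

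By Hölder's inequality, for every $\varepsilon>0$ and all sufficiently large $\Lambda$,

$$\Big\|\sum_iu_i\Big\|_p^p\le\Lambda^{p-1-d_\ell+\varepsilon}\sum_i\|u_i\|_p^p,\qquad d_\ell=\min\Big\{\frac p2,\frac{\ell(\ell+1)}2\Big\}.\tag{A1}$$

This inequality is invariant under invertible linear changes of variables. By Fubini's theorem, it also holds for functions of additional variables whose frequencies are unrestricted.

## Appendix 2

### *Proofs*

For a bounded real process $U$, put $\phi_U(t,\xi)=E\{U(t)e^{\mathrm i\xi\cdot S(t)}\}$. This is the Fourier transform of $G_U(t,z)=g(t,z)E\{U(t)\mid S(t)=z\}$. Since $|G_U|\le Cg$ and $\int g^2\,dz\le M$, Plancherel's theorem gives

$$\sup_t\int|\phi_U(t,\xi)|^2\,d\xi\le C.\tag{A2}$$

For $H\ge2$, define

$$\Omega_H=\{\xi:|\xi_j|\le H^j,\ 1\le j\le k\},\qquad\sigma_H(\xi)=\max_{2\le j\le k}H^{-j}|\xi_j|,$$

with $\sigma_H=0$ when $k=1$. The main estimate improves on (A2) after integration over time.

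**Proposition A1.** *Under C.2–C.4,*

$$\int_0^1\!\!\int_{\Omega_H}\sigma_H(\xi)\,|\phi_U(t,\xi)|^2\,d\xi\,dt\le CH^{-s}.$$

*Proof.* We may assume $k\ge2$. Fix $0<\varepsilon<1/(8k)-s$ and put $p=(8k+2)/3$. Then

$$d_1=1,\qquad d_\ell\ge\ell+(\ell+1)/3\quad(2\le\ell\le k).\tag{A3}$$

Fix an integer $\Lambda\ge2$ for which (A1) holds for all $\ell\le k$, and set $\kappa=\Lambda^{-k}/(6\,k!)$. Neither depends on $H$. Put $\delta=H^{-1/(8k)}$.

*Step 1: Frequency boxes.* Cover $[-H^j,H^j]$ by $[-1,1]$ and by the intervals with centres $c_j=\pm(1+\kappa)^i$, $1\le|c_j|\le H^j$, and radii $\kappa|c_j|$. Taking products covers $\Omega_H$ by $O(\log^kH)$ boxes.

Fix a box with centre $(c_1,\ldots,c_k)$, and put $\sigma=\max_{j\ge2}H^{-j}|c_j|\le1$. On this box, $\sigma_H\le2\sigma+H^{-2}$.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $\psi(\xi)$ be the product of the translates and dilates of $\chi$ adapted to the sides of the box. On the support of $\psi$,

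$$|\xi_j-c_j|\le2\kappa|c_j|\quad(c_j\ne0),\qquad|\xi_j|\le2\quad(c_j=0).\tag{A4}$$

Put $\mathcal E=\int_0^1\int\psi|\phi_U|^2\,d\xi\,dt$. By (A2) and the choice of $\varepsilon$, it suffices to prove, for $\sigma>0$, that

$$\sigma\mathcal E\le CH^\varepsilon\delta.\tag{A5}$$

Define

$$F_t(z)=\int\psi(\xi)\,\overline{\phi_U(t,\xi)}\,e^{\mathrm i\xi\cdot z}\,d\xi .$$

This is the convolution of $G_U(t,\cdot)$ with a function whose $L^1$ norm does not depend on the box. Hence $\|F_t\|_\infty\le C$ by C.3. Using Plancherel's theorem and $\psi^2\le\psi$, we obtain

$$\mathcal E=\int_0^1E\big[U(t)F_t\{S(t)\}\big]\,dt,\qquad\int_0^1\|F_t\|_p^p\,dt\le C\int_0^1\|F_t\|_2^2\,dt\le C\mathcal E.\tag{A6}$$

*Step 2: Reduction to polynomials.* A scale is a number $T=\Lambda^{-i}$ with $i$ a nonnegative integer. Put

$$b(T)=\max(1,|c_1|T,\ldots,|c_k|T^k).$$

Let $\tau$ be the largest scale with $\tau b(\tau)\le\delta$. Since $b(1)\ge1>\delta$, we also have $\tau b(\tau)\ge\Lambda^{-k-1}\delta$.

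For a polynomial $y$ of degree at most $k$, let $S^y(t)$ be its state. Given a base time $t_0$, we use the coordinates $z_j=y^{(k-j)}(t_0)$ $(j=0,\ldots,k)$. A change of base time is linear with determinant one, so Lebesgue measure on this space of polynomials does not depend on $t_0$.

Choose a Schwartz function $\varphi$ with spectrum in $[-1,1]$ and $|\varphi|\ge1$ on $[-L,L]$. For an interval $J$, define

$$u_J(y)=\varphi(y^{(k)})\int_JF_t\{S^y(t)\}\,dt,\qquad\Sigma(T)=T^{1-p}\sum_{|J|=T}\|u_J\|_p^p .$$

The sum runs over the partition of $[0,1]$ into intervals of length $T$. Hölder's inequality and (A6) give

$$\Sigma(T)\le\Sigma(T/\Lambda),\qquad\Sigma(T)\le C\mathcal E.\tag{A7}$$

We have $S_j^y(t)=\sum_{i=0}^jz_i(t-t_0)^{j-i}/(j-i)!$. Therefore every point $(\lambda_0,\ldots,\lambda_k)$ in the spectrum of $u_J$ has the form

$$\lambda_i=\sum_{j=i}^k\xi_j\frac{(t-t_0)^{j-i}}{(j-i)!},\tag{A8}$$

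where $t\in J$, $|\xi_0|\le1$, and $(\xi_1,\ldots,\xi_k)$ satisfies (A4).

Now let $J=[t_0,t_0+\tau]$ belong to the partition at scale $\tau$, and let $y$ be the Taylor polynomial of $X$ of degree $k$ at $t_0$. On $J$ we have $|S_j-S_j^y|\le L\tau^{j+1}$. Bernstein's inequality gives $\|\partial_jF_t\|_\infty\le C\max(1,|c_j|)$. Together with C.4, these bounds yield

$$\big|U(t)F_t\{S(t)\}-U(t_0)F_t\{S^y(t)\}\big|\le C\tau b(\tau)\le C\delta\qquad(t\in J).$$

Put $u_J^*(z_1,\ldots,z_k)=\sup_{z_0}|u_J|$. By C.3,

$$E\Big|\int_JF_t\{S^y(t)\}\,dt\Big|\le E\big[u_J^*\{S(t_0)\}\big]\le M^{1/p}\|u_J^*\|_p .$$

By (A8), $|\lambda_0|\le6b(\tau)$ on the spectrum of $u_J$. The Bernstein–Nikolskii inequality in the variable $z_0$ thus gives $\|u_J^*\|_p^p\le Cb(\tau)\|u_J\|_p^p$. Sum over the $1/\tau$ intervals, and apply (A6) and Hölder's inequality, to obtain

$$\mathcal E\le C\delta+C\{b(\tau)\Sigma(\tau)\}^{1/p}.\tag{A9}$$

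*Step 3: The gain at one scale.* Put $c_0=1$. Say that a scale $T$ has degree $\ell\in\{0,\ldots,k\}$ if

$$|c_j|T^j\le\kappa|c_\ell|T^\ell\qquad(0\le j\le k,\ j\ne\ell).$$

If $T$ has no degree, then two nonzero terms $|c_j|T^j$ are within a factor $\kappa^{-1}$ of each other. For each pair of indices, this happens at no more than $1+2\log(1/\kappa)/\log\Lambda$ scales. Hence at most $C$ scales have no degree.

Suppose that $T$ has degree $\ell\ge1$, and let $J=[t_0,t_0+T]$. Write $t=t_0+xT$ in (A8). By (A4), each ratio $\xi_jT^j/(c_\ell T^\ell)$ is within $2\kappa$ of one if $j=\ell$, and within $2\kappa$ of zero otherwise. Therefore

$$\Big|\frac{(\ell-i)!\,T^i\lambda_i}{c_\ell T^\ell}-x^{\ell-i}\Big|\le6\,k!\,\kappa\le\Lambda^{-\ell}\qquad(i=0,\ldots,\ell-1).$$

Split $J$ into $\Lambda$ equal intervals $J'$. After rescaling and reordering coordinates, the functions $u_{J'}$ satisfy the hypothesis of (A1), and their sum is $u_J$. It follows that

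$$\Sigma(T)\le\Lambda^{\varepsilon-d_\ell}\,\Sigma(T/\Lambda).\tag{A10}$$

*Step 4: Iteration.* Put $\Psi(T)=b(T)\{Tb(T)\}^{1/3}\Sigma(T)$. If $T$ has degree $\ell$, then $b(T)\le\Lambda^\ell b(T/\Lambda)$. By (A3), (A7) and (A10),

$$\Psi(T)\le\Psi(T/\Lambda)\times\begin{cases}\Lambda^\varepsilon,&T\text{ of degree at least two},\\ \Lambda^{\varepsilon+2/3},&T\text{ of degree zero or one},\\ C,&T\text{ of no degree}.\end{cases}$$

If $TH>1/\sigma$, then for some $j\ge2$,

$$|c_j|T^j=\sigma(TH)^j>TH\ge\max(1,|c_1|T).$$

So at most $1+\log(1/\sigma)/\log\Lambda$ scales above $1/H$ have degree zero or one.

Iterate from $\tau$ until the scale is at most $1/H$, which takes no more than $1+\log H/\log\Lambda$ steps. At the final scale $b=1$, so $\Psi\le CH^{-1/3}\mathcal E$ by (A7). Thus $\Psi(\tau)\le CH^{\varepsilon-1/3}\sigma^{-2/3}\mathcal E$, and

$$b(\tau)\Sigma(\tau)\le CH^\varepsilon(\sigma^2H\delta)^{-1/3}\mathcal E .$$

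By (A9), either $\mathcal E\le C\delta$ or $\mathcal E^{p-1}\le CH^\varepsilon(\sigma^2H\delta)^{-1/3}$. Since $3(p-1)=8k-1$ and $H\delta=\delta^{-(8k-1)}$, both cases give

$$\mathcal E\le CH^\varepsilon\sigma^{-2/(8k-1)}\delta .$$

This implies (A5). □

*Proof of Theorem 1.* By symmetry, $\theta_r(U,m)=\int_0^1E\{U(A^m-\tilde A^m)K_r(S-\tilde S)\}\,dt$. Let $\mathcal FK$ be the Fourier transform of $K$. Fourier inversion and Plancherel's theorem give

$$\theta(U,m)-\theta_r(U,m)=(2\pi)^{-k}\int_0^1\!\!\int\{1-\mathcal FK(r\circ\xi)\}\big(\phi_{UA^m}\overline{\phi_1}-\phi_U\overline{\phi_{A^m}}\big)\,d\xi\,dt .$$

The last factor is a telescoping sum of $m$ terms

$$q=\phi_{V_1A}\overline{\phi_{V_2}}-\phi_{V_1}\overline{\phi_{V_2A}},\qquad V_1=UA^i,\quad V_2=A^{m-1-i}\quad(0\le i<m).$$

It suffices to treat one such term. The processes $V_1,V_2,V_1A$ and $V_2A$ satisfy C.4 with a larger constant, so Proposition A1 applies to each of them.

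Let $\mathcal L=\sum_{j=1}^{k-1}\xi_{j+1}\,\partial/\partial\xi_j$. Since $S_j'=S_{j-1}$, for $V=V_1$ or $V=V_2$ we have

$$(\partial_t-\mathcal L)\phi_V=\mathrm i\xi_1\phi_{VA}+\phi_{V'}.$$

Put $v=\phi_{V_1}\overline{\phi_{V_2}}$ and $w=\phi_{V_1'}\overline{\phi_{V_2}}+\phi_{V_1}\overline{\phi_{V_2'}}$. Then

$$(\partial_t-\mathcal L)v=\mathrm i\xi_1q+w.\tag{A11}$$

By (A2) and Proposition A1,

$$\sup_t\int(|q|+|v|+|w|)\,d\xi\le C,\qquad\int_0^1\!\!\int_{\Omega_H}\sigma_H(|q|+|v|)\,d\xi\,dt\le CH^{-s}.\tag{A12}$$

Put $a=2^{-k-1}$. Let $\mu$ be smooth, supported in $[-1,1]^k$ and zero on $[-a,a]^k$. We claim that

$$\Big|\int_0^1\!\!\int\mu(H^{-1}\circ\xi)\,q\,d\xi\,dt\Big|\le C\|\mu\|_{C^1}H^{-s}.\tag{A13}$$

Write $\eta=H^{-1}\circ\xi$, and split $\mu=\mu_1+\mu_2$ with $\mu_2(\eta)=\mu(\eta)\chi(2\eta_1/a)$. Where $\mu_2\ne0$ we have $|\eta_1|\le a$, and hence $\sigma_H(\xi)\ge a$. This part is bounded by (A12).

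Where $\mu_1\ne0$ we have $|\eta_1|\ge a/2$. The function $\gamma(\xi)=\mu_1(\eta)/\xi_1$ therefore satisfies

$$|\gamma|\le C\|\mu\|_{C^1}H^{-1},\qquad|\mathcal L\gamma|=\Big|\sum_{j=1}^{k-1}\eta_{j+1}\frac{\partial(\mu_1/\eta_1)}{\partial\eta_j}\Big|\le C\|\mu\|_{C^1}\sigma_H .$$

The vector field $\mathcal L$ has zero divergence. Multiplying (A11) by $\gamma$ and integrating by parts gives

$$\mathrm i\iint\mu_1q\,d\xi\,dt=\Big[\int\gamma v\,d\xi\Big]_{t=0}^{t=1}+\iint(\mathcal L\gamma)v\,d\xi\,dt-\iint\gamma w\,d\xi\,dt .$$

Now (A12) proves (A13).

Put $\chi_0(\xi)=\prod_j\chi(2\xi_j)$ and $\chi_1(\eta)=\chi_0(\eta)-\chi_0(2\circ\eta)$. Then

$$1=\chi_0(\xi)+\sum_{H=2,4,8,\ldots}\chi_1(H^{-1}\circ\xi),$$

with uniformly bounded partial sums. Since $K$ is even, $1-\mathcal FK$ vanishes to second order at zero, so the term $\chi_0$ contributes $O(r^2)$.

For the other terms, apply (A13) to $\mu(\eta)=\chi_1(\eta)[1-\mathcal FK\{(rH)\circ\eta\}]$. Its $C^1$ norm is $O(r^2H^2)$ when $rH\le1$. It is $O(1)$ when $rH>1$, because $\mathcal FK$ is a Schwartz function and $\chi_1$ vanishes on $[-a,a]^k$. Finally, $\sum_H\min(1,r^2H^2)H^{-s}\le Cr^s$. □

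*Proof of Corollary 1.* Among paths satisfying C.2, uniform convergence implies uniform convergence of the first $k$ derivatives, by the Arzelà–Ascoli theorem. Each $\theta_r(A,1)$ is thus the expectation of a bounded continuous function of two independent paths, and is weakly continuous. By Theorem 1, $\theta$ is the uniform limit of these functionals on $\mathcal P$. The second assertion follows from (4). □

*Proof of Theorem 2(i).* First consider complete curves. For two subjects, put $\Delta_j=S_j-\tilde S_j$ and $\Delta=S-\tilde S$. Let $[x]_r$ be the truncation of $x$ to $[-r,r]$. Since $\Delta_1'=\Delta_0$, integration by parts gives

$$\int_0^1\Delta_0^2\,1(|\Delta_1|<r)\,dt=\int_0^1\Delta_0\,\frac d{dt}[\Delta_1]_r\,dt\le6Lr .$$

The kernel of the U-statistic (5) is $\Gamma=\frac12\int_0^1(U-\tilde U)(A^m-\tilde A^m)K_r(\Delta)\,dt$. As $|A^m-\tilde A^m|\le C|\Delta_0|$, the Cauchy–Schwarz inequality and C.3 yield

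$$E\Gamma^2\le Cr^{1-2Q}\int_0^1\operatorname{pr}(|\Delta|_r\le1)\,dt\le Cr^{-\nu}.$$

By C.3, the conditional mean of $\Gamma$ given one subject is bounded. Hoeffding's variance formula therefore bounds the variance of (5) by $C(n^{-1}+n^{-2}r^{-\nu})$.

For estimated curves, let $e(t)$ be the sum over the two subjects of $|\widehat U-U|+|\widehat A-A|+|\widehat S-S|_r$. Since $h\le r$, its conditional $L^{Q+1}$ norm is at most $Ch$. Substituting the estimates changes the integrand of $\Gamma$ by at most

$$Cr^{-Q}\{e\,1(|\Delta|_r\le2)+1(e>1)\}.\tag{A14}$$

This has expectation at most $C(h+r^{-Q}h^{Q+1})\le Ch$. With Theorem 1, the mean absolute error is at most $C(r^s+n^{-1/2}+n^{-1}r^{-\nu/2}+h)$, which is at most $C\rho_n$ by (8). □

*Proof of Theorem 2(ii).* The upper bounds follow from part (i) with $h=0$, letting $s$ approach $1/(8k)$ when $k\ge2$.

For the lower bounds, define a reference process $Y$. It is the polynomial of degree $k$ whose initial state is uniform on $[-3,3]^k$ and whose $k$th derivative is an independent fair sign $B$. Given $B$, its state at time $t$ has the constant density $g_0=6^{-k}$ on a set containing $[0,1]^k$. Let $\mathcal O$ be the set of $(t,z)$ at which both conditional densities are positive, and let $|\mathcal O|\ge1$ be its volume.

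If instead $\operatorname{pr}(B=1)=\pi_0$, then $\theta=4\pi_0(1-\pi_0)g_0^2|\mathcal O|$. Comparing $\pi_0=1/4$ with $\pi_0=1/4+cn^{-1/2}$ by the two-point method gives $\mathcal R_n\ge cn^{-1/2}$.

Now let $k\ge2$. We compare two mixtures over random signs, as is customary for quadratic functionals (Birgé & Massart, 1995).

*Construction.* Let $1/\tau$ be a large integer, and in this proof set $r=\tau^{(k+1)/k}$. Divide $[0,1]$ into windows of length $\tau$ with midpoints $t_i$. Place in $[0,1]^k$ a number of order $r^{-Q}$ of disjoint boxes $D$ with sides $r,\ldots,r^k$. Let $D^+$ and $D^-$ be the upper and lower halves of $D$ in the last coordinate. Let $\beta$ be smooth, equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$.

Given signs $\omega(i,D,a)$, where $a=\pm1$, define

$$X(t)=Y(t)+\frac{r^k}2\sum_ie_i\,\beta\Big(\frac{t-t_i}\tau\Big).$$

Here $e_i=\omega(i,D,B)$ if $S^Y(t_i)\in D^{-\omega(i,D,B)}$ for some $D$, and $e_i=0$ otherwise. Thus all curves with $B=a$ that lie in $D$ at time $t_i$ are moved into the half $D^{\omega(i,D,a)}$.

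Since $r^k=\tau^{k+1}$, condition C.2 holds with $L_k$. At each time, $S(t)-S^Y(t)$ takes at most three values, so $g\le3g_0\le1$. All these laws therefore belong to $\mathcal P$.

Let $\omega_{iD}$ be independent fair signs. The first prior sets $\omega(i,D,a)=\omega_{iD}$, and the second sets $\omega(i,D,a)=a\,\omega_{iD}$.

*Separation.* We have $\theta=\iint(G_{A^2}G_1-G_A^2)\,dz\,dt$. In window $i$, split the population into the groups $\{B=a,\ S^Y(t_i)\in D\}$ and a remainder, and expand this quadratic expression over pairs of groups. Within the window, each group depends on at most one sign. Every pair thus has the same expected contribution under both priors, except for pairs with the same $D$ and opposite $a$.

In such a pair, the first state coordinates differ by $2(t-t_i)+O(r)$, because the perturbation changes them by $O(\tau^2)=O(r)$. The two groups therefore overlap only when $|t-t_i|\le Cr$. For small $\tau$, the bump is constant on that range, and the curves are polynomials there with $A=a$.

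At these times, group $a$ has subdensity $g_a(t,z)=g_0\,1\{z^a\in D^{\omega(i,D,a)}\}$. Here $z^a$ is the state at $t_i$ of the polynomial with $k$th derivative $a$ and state $z$ at time $t$. The pair contributes $4\iint g_+g_-\,dz\,dt$ to $\theta$.

For $t=t_i+rx$, we have $z_j^+-z_j^-=2(-rx)^j/j!$. With $\eta_D=1_{D^+}-1_{D^-}$, the difference between the two prior means of this contribution is

$$2g_0^2\iint\eta_D(z^+)\eta_D(z^-)\,dz\,dt=2g_0^2r^{Q+1}\int_{-1/2}^{1/2}\Big(1-\frac{6|x|^k}{k!}\Big)\prod_{j=1}^{k-1}\Big(1-\frac{2|x|^j}{j!}\Big)dx .$$

The last integral is positive because $k\ge2$. Summing over boxes and windows shows that the prior means of $\theta$ differ by at least $cr/\tau$.

Changing one sign affects mass $O(r^Q)$ for a time $\tau$, and so changes $\theta$ by $O(\tau r^Q)$. By the Efron–Stein inequality, both prior variances are $O(\tau r^Q)=o(r^2/\tau^2)$.

*Indistinguishability.* With probability at least $1-n^2r^Q/\tau$, no two of the $n$ reference curves lie in the same box at the same $t_i$. Given reference curves with this property, the signs that they use are independent and fair under both priors. The two mixture laws of the sample are therefore within total variation distance $n^2r^Q/\tau$.

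Since $r^Q/\tau=(r/\tau)^{1+(k+1)\nu}$, this distance is at most $1/4$ for a choice of $\tau$ with $r/\tau\asymp n^{-2/\{1+(k+1)\nu\}}$. Any test between the priors then has total error at least $3/4$. Apply this to the test that compares an estimator with the midpoint of the two prior means. For large $n$, under one of the priors, the estimator errs by at least $cr/(4\tau)$ with probability at least $1/4$. This proves (9). □

*Proof of Theorem 3.* Under $H_D$ we have $\theta=0$, and under the alternative in (i) we have $\theta\ge2u_n$ by (4). Theorem 2(i) and Markov's inequality prove (i).

For (ii), each $U^{[j]}$ and its estimate satisfy C.4 and C.5 with constants depending on $j$. Let $C_j$ be the resulting constant in Theorem 2(i), and take $w_j=2^{-j}/C_j$. Under $H_I$ all $\theta(U^{[j]},m_j)$ vanish, so the statistic (7) has expectation at most $\rho_n$. This bounds the size.

Conversely, suppose that they all vanish. Then, for every monomial $\psi$ and every $m$,

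$$\int_0^1E\big[g(t,S)\{A^m-E(A^m\mid S)\}\psi(t,S,W)\big]\,dt=0,$$

where all processes are evaluated at $t$. Monomials determine finite signed measures on a compact set, and $g(t,S)>0$ almost surely. Hence $E(A^m\mid S,W)=E(A^m\mid S)$ for all $m$ and almost every $t$. As $A$ is bounded, this is $H_I$.

Under an alternative, some term of (7) therefore converges in probability to a positive number, while $u_n\to0$. □

*Proof of Corollary 2.* By (2), the risk is at most $\int_0^1E\{\widehat f(t,S)-A\}^2dt$. Put $\widehat g(t,z)=n^{-1}\sum_iK_r\{\widehat S_i(t)-z\}$. For $u>0$, Jensen's inequality gives

$$E\{\widehat f(t,S)-A\}^2\le u^{-1}E\{(\widehat A_1-A)^2K_r(\widehat S_1-S)\}+4L^2\operatorname{pr}\{\widehat g(t,S)<u\},$$

where the subscript refers to the first subject. By (A14) and Theorem 1, the first term integrates to at most $C(\theta+r^s)/u$.

We may assume that $h$ is below a small constant, since otherwise the result is trivial. Then $|\widehat S_i-S_i|_r\le1/4$ with conditional probability at least $1/2$. Cover $[-L,L]^k$ by $O(r^{-Q})$ disjoint boxes $D$ with sides $r^j/4$, and put $\pi_D=\operatorname{pr}\{S(t)\in D\}$.

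Given $S(t)\in D$, condition C.1 shows that $nr^Q\widehat g(t,S)$ is at least $c$ times a binomial variable with $n$ trials and success probability at least $\pi_D/2$. If $\pi_D\ge4ur^Q/c$, Chebyshev's inequality bounds the conditional probability of $\widehat g<u$ by $8/(n\pi_D)$. The remaining boxes have total probability $O(u)$.

The risk is thus at most $C\{(\theta+r^s)/u+u+(nr^Q)^{-1}\}$. Take $u=(\theta+r^s)^{1/2}$ and use (4). □

*Proof of Theorem 4.* Let $Y$ and $B$ be as in the proof of Theorem 2(ii), and take $W=B$ throughout. Let $\omega$ be a random function on $[-3,3]$ whose values on $J$ equal subintervals are independent fair signs.

Suppose that $V$ is uniform on $[-3,3]$, and that $B$ is independent of $V$ and all the other ingredients of a construction. Replace $B$ by $\omega(V)$ and average over $\omega$. This changes the law of an $n$-sample by at most $n^2/J$ in total variation, because the signs remain independent unless two values of $V$ share a subinterval. If the modified laws satisfy a null hypothesis and the original law does not, letting $J\to\infty$ shows that the hypothesis is untestable.

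(i) Let $Y_*$ be an independent polynomial of degree $k-1$ with initial state uniform on $[-3,3]^k$. Take $X=(Y,Y_*)$ and $V=Y_*^{(k-1)}$. The joint state density is at most $g_0^2$, both before and after the replacement. The original law violates $H_D$ and $H_I$ on $\mathcal O$. The modified laws satisfy both, since $Y^{(k)}=\omega(Y_*^{(k-1)})$ and $Y_*^{(k)}=0$.

(ii) Take $X=Y_*$, $U=B$ and the same $V$.

(iii) Specify the uniform state of $Y$ at time $t_0$ instead of time zero. Take $X=Y$ and $V=Y^{(k-1)}(t_0)$. The modified state density is at most $2g_0$ at every time, and $A(t_0)$ becomes a function of $S(t_0)$.

(iv) Every law supported on finitely many curves satisfies $H_D$, and hence $H_I$. Indeed, two continuously differentiable functions have equal derivatives almost everywhere on the set where they agree. Now draw $J$ independent copies of $(Y,B)$ and sample $n$ times from their empirical law. The result is within total variation distance $n^2/J$ of an $n$-sample of $(Y,B)$.

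(v) Use the construction in (iii) with $t_0=0$. If $g_\pm$ are the subdensities of the state on $\{A=\pm1\}$, the functional is the integral of $4g_+g_-g^{\alpha-1}$ over the set where $g_+g_->0$. For the original law it equals $g_0^{1+\alpha}|\mathcal O|$.

For a modified law, $g_a(t,z)=g_0\,1\{\omega(z_1-at)=a\}$ on $\mathcal O$. When $t>3/J$, both subdensities are positive with probability $1/4$. The prior mean of the functional therefore tends to $2^{\alpha-1}g_0^{1+\alpha}|\mathcal O|$ as $J\to\infty$.

Any estimator may be truncated to the bounded range of the functional. Its mean under the mixture then tends to its mean under the original law. Its maximal risk is therefore at least $|2^{\alpha-1}-1|\,g_0^{1+\alpha}|\mathcal O|/2$, for every $n$.

Finally, suppose that $f$ had estimators whose maximal risk tends to zero. Truncate them to $[-L,L]$ and average their integrated squared residuals over a second sample. This estimates $\zeta$ with maximal risk tending to zero, contradicting the case $\alpha=0$. □
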